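# An Algebraic View on Bootstrap Ensembles as Posteriors for Some Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A bootstrap ensemble fits each particle to perturbed labels while anchoring it to a sample of the prior. For nonlinear models, the result generally differs from the Bayesian posterior. We ask when it is nevertheless the posterior for *some* likelihood, so that weights depending only on the fitted values make it exact. For analytic models and globally optimized particles, this happens if and only if the fitted values determine the tangent kernel, the Hessian trace and the radial derivative of the model. Equivalently, they carry the same information as finitely many homogeneous polynomials whose algebra is closed under the Laplacian. The condition remains necessary for local optimizers. It covers models with no continuous symmetry, such as the octonionic Hopf map. For tanh networks of any depth, with $m$ parameters and $n$ generic inputs, it gives a sharp threshold: the property holds for $n>m$ and fails for $n<m$.

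## 1 Introduction

Ensembles are a popular way to quantify uncertainty, as they need only independent runs of an optimizer. In the scheme studied by Milios, Michiardi and Filippone [1], each run receives its own noisy copy of the labels and its own sample of the prior. The scheme is exact for linear regression. For nonlinear models, [1] relates the divergence from the posterior to squared gradient norms and to the trace of the Hessian of the model.

An ensemble can be wrong in two ways. It may give the wrong distribution to the *fitted values*, that is, to its predictions at the training inputs. This error amounts to using another likelihood, and reweighting can remove it. The ensemble may also give the wrong distribution to the parameters *given* the fitted values. Bayes' rule never changes this conditional distribution, whatever the likelihood. An error of the second kind means that the ensemble has acquired beliefs about matters on which the data are silent.

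In this paper we determine the analytic models for which the second error is absent. The answer involves the same derivatives as the analysis in [1], but what matters is whether the fitted values determine them. We show that this local condition forces a global polynomial structure, which in turn is sufficient. We then apply the criterion to neural networks of finite width and arbitrary depth.

## 2 Related work

Perturbing both the data and the prior goes back to randomized maximum likelihood in inverse problems; see [2] for its history and [3] for a variant. Its use for neural networks was developed in [4, 5]. Exactness is known for linear models, and for suitably modified ensembles of infinitely wide networks, which are linear in effect [6, 7].

For nonlinear models, the closest work is that of Oliver [8] and Ba et al. [2]. They compute the density of the critical points of the perturbed loss, and derive corrections involving the first and second derivatives at each particle. Our Lemma 1 is a local form of their change of variables. Costantini [9] computes the leading-order bias of label perturbation. To our knowledge, the question of when a correction can depend on the fitted values alone has not been considered.

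The structures that appear in our answer are known in Riemannian geometry. Mendes and Radeschi [10] call a polynomial algebra *Laplacian* if it contains $|\theta|^2$ and is closed under $\Delta$, and they relate such algebras to partitions of spheres into equidistant submanifolds. We borrow the name, without requiring $|\theta|^2$. Obtaining polynomials from an averaging operator that commutes with a Laplacian, and then applying Hilbert's finiteness argument, is an idea of Lytchak and Radeschi [11]. The geometric objects in our examples come from [12, 13, 14]. Our contributions are the equivalence with a property of ensembles and its consequences for networks.

## 3 Bootstrap ensembles

Fix inputs $x_1,\dots,x_n$, and collect the fitted values in a map $f:\mathbb R^m\to\mathbb R^n$, with $f_i(\theta)=f(x_i;\theta)$. The prior is $\mathcal N(0,\alpha^2I_m)$ and the noise is $\mathcal N(0,\sigma^2I_n)$. By rescaling $\theta$ and $f$, we take $\alpha=\sigma=1$. We write $\gamma$ for the prior and $p_y$ for the posterior given labels $y$.

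**Ensemble of perturbed models.** Each particle draws $\tilde\theta\sim\gamma$ and $z\sim\mathcal N(y,I_n)$ independently, and optimizes

$$\Phi(\theta)=\tfrac12|\theta-\tilde\theta|^2+\tfrac12|f(\theta)-z|^2 .$$

An optimizer is a measurable, possibly randomized, map $(\tilde\theta,z)\mapsto\hat\theta$. We call it *admissible* if $\Phi(\hat\theta)\le\Phi(\tilde\theta)$, and $\nabla\Phi(\hat\theta)=0$ whenever $f$ is differentiable at $\hat\theta$. Global minimization is admissible. For real-analytic $f$, so is the limit of the gradient flow started at $\tilde\theta$, which exists by Łojasiewicz's theorem because $\Phi$ is analytic and coercive. This flow is the continuous-time form of the algorithm in [1]. We denote the law of $\hat\theta$ by $q_y$.

**Posteriors for some likelihood.** A function of $\theta$ is *basic* if it equals $B(f(\theta))$ almost everywhere, for some Borel function $B$. A distribution is *Bayesian* if it has a basic density with respect to $\gamma$. It is then the prior multiplied by a nonnegative function of the fitted values, which plays the role of a likelihood.

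Let $P=\mathrm E_\gamma[\,\cdot\mid f]$. If $q=w\gamma$, the chain rule for the Kullback–Leibler divergence gives

$$\mathrm{KL}[q\,\|\,p_y]=\mathrm{KL}[f_\#q\,\|\,f_\#p_y]+\mathrm E_q\Big[\log\frac{w}{Pw}\Big],\tag{1}$$

where $f_\#$ denotes the induced law of the fitted values. The two terms are the two errors of the introduction. The second vanishes exactly when $q$ is Bayesian. In particular, it vanishes at initialization.

## 4 Analysis of perturbed optima

We begin with a case that can be treated directly, and then turn to general models and to networks. We write $J$ for the Jacobian of $f$, $K=JJ^\top$ for the tangent kernel, $H_i$ for the Hessian of $f_i$, and $\Delta f_i=\operatorname{tr}H_i$.

### 4.1 Generalized linear models

Let $f_i(\theta)=\psi(x_i^\top\theta)$, with $\psi$ analytic and strictly increasing. The fitted values carry the same information as the projection of $\theta$ on the span of the inputs. Minimization leaves the orthogonal component of $\tilde\theta$ untouched, and this component is independent of the optimized projection. The ensemble therefore has the correct conditional distribution, even when its fitted values have the wrong one.

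### 4.2 General analytic models

In general the level sets of $f$ are curved, and the particles move in directions that depend on their position. The following theorem says when the conditional distribution survives.

**Theorem 1.** *For real-analytic $f:\mathbb R^m\to\mathbb R^n$, the following are equivalent.*

*(a) For some admissible optimizer, $q_y$ is Bayesian for a set of $y$ of positive Lebesgue measure.*

*(b) The functions $K_{ij}$, $\Delta f_i$ and $\theta^\top\nabla f_i$ are all basic.*

*(c) There are homogeneous polynomials $\rho=(\rho_1,\dots,\rho_k)$ such that $\mathbb R[\rho_1,\dots,\rho_k]$ is closed under $\Delta$, and each of $f$ and $\rho$ is almost everywhere a Borel function of the other.*

*(d) Under global minimization, $q_y$ is Bayesian for every $y$.*

*In case (d), reweighting $q_y$ by a function of the fitted values gives exactly $p_y$.*

*Proof.* Under (a), the label noise can be deconvolved. What remains is an explicit density for particles that nearly fit their labels, and its coefficients give (b). Under (b), Gaussian smoothing and dilation preserve basic functions. This yields (c), and also (d), once minimization is written as a limit of Gaussian smoothings. The full argument is in Appendix A. ∎

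We call a model *Laplacian* if it satisfies these conditions. Condition (c) is unaffected by rescaling, so it does not depend on $\alpha$ or $\sigma$. For any other analytic model, the second term of (1) is strictly positive for almost every $y$, at every noise level and for every admissible optimizer.

**Remarks on the Hessian trace.** The condition $\Delta f=0$ singled out in [1] is neither sufficient nor necessary here. The model $\theta_1\theta_2$ has zero trace, but $K=\theta_1^2+\theta_2^2$ is not basic. The model $|\theta|^2$ has nonzero trace and is Laplacian. Also, analyticity cannot be replaced by $C^2$ regularity: $\max(\theta,0)^3$ satisfies (b), while its only basic polynomials are constants.

**Example – Quadratic models.** Let $f_i=\theta^\top B_i\theta$ with $B_i$ symmetric. Then $K_{ij}=2\theta^\top(B_iB_j+B_jB_i)\theta$, the trace $\Delta f_i$ is constant, and $\theta^\top\nabla f_i=2f_i$. So the model is Laplacian whenever the span of the $B_i$ is closed under the Jordan product $BC+CB$; compare [12].

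**Example – Models without continuous symmetry.** Write $\theta\in\mathbb R^{16}$ as a pair $(a,b)$ of octonions, and consider the Hopf map

$$f(\theta)=\big(|a|^2-|b|^2,\ 2a\bar b\big)\in\mathbb R^9 .$$

This is a quadratic model with $B_iB_j+B_jB_i=2\delta_{ij}I$ and $|f|=|\theta|^2$. Hence $K=4|f|I_9$, and (b) holds. The nonzero level sets are 7-spheres, and under global minimization the ensemble has the correct distribution on them. Symmetry does not explain this. An orthogonal map preserving $f$ commutes with the $B_i$, which generate all real $16\times16$ matrices, so it is $\pm I$. Related families are described in [13].

There are also examples of higher degree. A Cartan–Münzner polynomial $F$ is homogeneous of some degree $g$, with $|\nabla F|^2=g^2|\theta|^{2g-2}$ and $\Delta F=c|\theta|^{g-2}$. These exist for $g=1,2,3,4,6$ (see [14]), and $f=(|\theta|^2,F)$ satisfies (b).

### 4.3 Neural networks

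Consider a fully connected network with biases, inputs in $\mathbb R^d$, at least one hidden layer and a scalar linear output. Let $N_1$ be the width of the first hidden layer, and $d'$ the dimension of the span of the vectors $(x_i,1)$. Removing the first-layer directions that the data cannot see leaves

$$m_{\rm eff}=m-N_1(d+1-d')$$

parameters. We call an activation $\phi$ *sigmoidal* if it has distinct finite limits at $\pm\infty$. We call it *ReLU-like* if $\phi(t)/t$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$. These classes include tanh, erf, the logistic function, softplus, GELU and SiLU.

**Theorem 2.** *For any depth and any widths:*

*(i) If $\phi$ is analytic and either sigmoidal or ReLU-like, and $n<m_{\rm eff}$, then the network is not Laplacian.*

*(ii) If $\phi=\tanh$ and $n>m$, then for almost every choice of inputs the network is Laplacian, and the gradient-flow ensemble is Bayesian for every $y$.*

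*Proof.* For (i), we dilate the parameters and recover the layers one at a time, which shows that a Laplacian network has a Jacobian of rank at least $m_{\rm eff}$. Part (ii) follows from identifiability. See Appendix B. ∎

For generic inputs $d'=\min(n,d+1)$, so either $m_{\rm eff}=m$ or $m_{\rm eff}>N_1n\ge n$. Thus (i) applies whenever $n<m$, and the threshold for tanh networks is at $n=m$. Above it, the fitted values determine the entire function. Below it, the error of the gradient-flow ensemble is visible in the predictions at finitely many test inputs (Appendix B.2).

**Remarks on piecewise-linear activations.** ReLU networks are not analytic, and their local minima are known to lie often on kinks [15]. For ensembles this has the following consequence, proved in Appendix B.3.

**Proposition 3.** *For a ReLU network as above, any admissible optimizer and any $y$, the law $q_y$ gives positive mass to a Lebesgue-null set. Hence $q_y$ is not Bayesian, and $\mathrm{KL}[q_y\|p_y]=\infty$.*

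The divergence is finite at initialization and lower semicontinuous. It therefore cannot be non-increasing along a scheme whose particles converge to admissible outputs. The argument for monotonicity in [1] disregards the kinks, and treats each particle as independent of its own perturbation.

## 5 Conclusions

We have characterized the analytic models whose globally optimized bootstrap ensemble is a posterior for some likelihood. The class extends well beyond linear models and models with symmetries, but it excludes overparameterized networks with the usual activations.

The results are qualitative and concern converged particles. Necessity holds for all admissible optimizers, whereas sufficiency in general is proved for global minimization. We have not determined whether gradient flow suffices for every Laplacian model, nor settled the case $n=m$ for tanh networks.

## Appendix A. Results for analytic models

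We write $\Gamma(g,h)=\nabla g^\top\nabla h$ and $Rg=\theta^\top\nabla g$. Note that

$$2\Gamma(g,h)=\Delta(gh)-g\Delta h-h\Delta g.\tag{2}$$

A *twin pair* $(\theta,\theta')$ is obtained by drawing fitted values from $f_\#\gamma$, and then two independent samples of $\gamma$ conditioned on those values. Both have law $\gamma$, and $f(\theta)=f(\theta')$ almost surely. A function $g$ is basic if and only if $g(\theta)=g(\theta')$ almost surely. For bounded $g$ this follows from $\mathrm E(g(\theta)-g(\theta'))^2=2\,\mathrm E\operatorname{Var}(g\mid f)$, and in general we apply this identity to $\arctan g$.

### A.1 Density of the particles

**Lemma 1.** *Let $f$ be $C^2$ and the optimizer admissible. Given $z$, the output has a density $r(\cdot,z)$ with respect to $\gamma$. We can choose $r$ jointly measurable and such that, on an open neighborhood of the graph $\{z=f(\theta)\}$,*

$$r(\theta,z)=\exp\Big(-u^\top J\theta-\tfrac12u^\top Ku\Big)\det\Big(I+J^\top J+\sum_iu_iH_i\Big)>0,\qquad u=f(\theta)-z.\tag{3}$$

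*Proof.* Stationarity reads $\tilde\theta=T_z(\hat\theta)$, where $T_z(\theta)=\theta+J^\top(f(\theta)-z)$. The map $T_z$ is $C^1$ and so sends null sets to null sets. This gives absolute continuity, and a jointly measurable density then exists.

Fix $\theta_0$. At $(\theta_0,f(\theta_0))$, the symmetric matrix $DT_z$ equals $I+J^\top J\succ0$. Choose $\delta>0$ so that $DT_z\succ0$ on the ball $B(\theta_0,2\delta)$ for all $z$ near $f(\theta_0)$. Then $T_z$ is injective on this ball.

For $(\theta,z)$ in a small enough neighborhood $V\times W$ of $(\theta_0,f(\theta_0))$, the point $\tilde\theta=T_z(\theta)$ satisfies $|\tilde\theta-\theta_0|<\delta$ and $|f(\tilde\theta)-z|<\delta$. An admissible output for $(\tilde\theta,z)$ obeys

$$|\hat\theta-\tilde\theta|\le|f(\tilde\theta)-z|,\tag{4}$$

so it lies in the ball and must equal $\theta$. Thus $\{\hat\theta\in E\}=\{\tilde\theta\in T_z(E)\}$ for Borel $E\subset V$ and $z\in W$. Changing variables gives (3) for almost every $\theta\in V$. Countably many such neighborhoods cover the graph, and we define $r$ by (3) on their union. ∎

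The density of $q_y$ with respect to $\gamma$ is therefore

$$w_y(\theta)=\int r(\theta,z)\,\mathcal N(z;y,I)\,dz>0.\tag{5}$$

### A.2 Derivatives of basic functions

From now on $f$ is analytic and non-constant; Theorem 1 is trivial for constant $f$. Choose a set $S$ of indices, of size equal to the maximal rank of $J$, such that $\det K_{SS}\not\equiv0$. The open set $\Omega=\{\det K_{SS}\ne0\}$ has full measure.

Near each point of $\Omega$, we can complete $v=(f_a)_{a\in S}$ to analytic coordinates $(v,\xi)$ ranging over a box. By maximality of the rank, $f$ depends only on $v$ in such a chart. By continuity, so does every analytic basic function $g$, and we write $g=\beta(v)$. The chain rule gives

$$\Gamma(f_i,g)=\sum_{a}\partial_a\beta\,K_{ia},\qquad Rg=\sum_a\partial_a\beta\,Rf_a,\qquad \Delta g=\sum_a\partial_a\beta\,\Delta f_a+\sum_{a,b}\partial_a\partial_b\beta\,K_{ab}.\tag{6}$$

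**Lemma 2.** *Let $g$ be analytic and basic. If $K$ is basic, then so is $\Gamma(f_i,g)$. If (b) holds, then so are $Rg$ and $\Delta g$.*

*Proof.* Cover $\Omega$ by countably many charts $V_k$, with $g=\beta_k(v)$ on $V_k$. For a twin pair, on the event $\{\theta\in V_k,\ \theta'\in V_l\}$, the common value $v$ is almost surely a zero of $\beta_k-\beta_l$. This function is analytic on an intersection of two boxes, which is connected. If it is not identically zero, its zero set is null and the event has probability zero.

So, almost surely, the same function $\beta$ represents $g$ near $\theta$ and near $\theta'$. The relevant expressions in (6) then agree at the two points. ∎

### A.3 Gaussian smoothing

**Lemma 3.** *Assume (b). If $h\ge0$ is basic, $\lambda>0$, $s\ge0$ and $\eta\sim\gamma$, then $\theta\mapsto\mathrm E\,h(\lambda\theta+s\eta)$ is basic. Moreover, $P$ maps each polynomial to a polynomial of no larger degree.*

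*Proof.* We may take $h=B\circ f$ everywhere. By repeated use of Lemma 2, almost surely $R^jg$ and $\Delta^jg$ agree on a twin pair, for all $j\ge0$ and all monomials $g$ in $f_1,\dots,f_n$. Fix such a pair.

The map $t\mapsto f(e^t\theta)$ is analytic on $\mathbb R$, and its derivatives at zero are $R^jf(\theta)$. Hence $f(\lambda\theta)=f(\lambda\theta')$ for all $\lambda>0$. So dilation preserves basic functions.

Let $\omega$ be uniform on the unit sphere. By compactness of the sphere, $t\mapsto\mathrm E\,g(\theta+t\omega)$ is analytic on $\mathbb R$. By Pizzetti's formula, its Taylor series at zero is $\sum_jc_jt^{2j}\Delta^jg(\theta)$, where $c_j$ depends only on $j$ and $m$. The bounded random vectors $f(\theta+t\omega)$ and $f(\theta'+t\omega)$ thus have the same moments, and hence the same law, for every $t$. Averaging over $t$ shows that $f(\theta+s\eta)$ and $f(\theta'+s\eta)$ have the same law. So Gaussian smoothing preserves basic functions. Composing it with a dilation proves the first claim.

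Now take $\lambda=e^{-1}$ and $s^2=1-\lambda^2$. The resulting Ornstein–Uhlenbeck operator is self-adjoint on $L^2(\gamma)$ and preserves the range of $P$, so it commutes with $P$. Its eigenspace for $e^{-j}$ is the span of the Hermite polynomials of degree $j$. Thus $P$ preserves each of these spaces. ∎

### A.4 Proof of Theorem 1

**(a) implies (b).** By (5), $e^{|y|^2/2}w_y(\theta)$ is a constant multiple of the Laplace transform of $r(\theta,z)e^{-|z|^2/2}$. For almost every $\theta$ it is finite on $\mathbb Z^n$. By convexity it is then finite on $\mathbb R^n$, and hence analytic in $y$.

By (a) and Fubini's theorem, a twin pair almost surely satisfies $w_y(\theta)=w_y(\theta')$ for a set of $y$ of positive measure, and so for all $y$. Uniqueness of Laplace transforms gives $r(\theta,\cdot)=r(\theta',\cdot)$ almost everywhere.

Write (3) as $e^{-Q_\theta(u)}D_\theta(u)$. Here $Q_\theta$ and $D_\theta$ are polynomials in $u$, with $Q_\theta(0)=0$ and $D_\theta(0)>0$. Since $f(\theta)=f(\theta')$, we obtain

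$$e^{Q_{\theta'}(u)-Q_\theta(u)}D_\theta(u)=D_{\theta'}(u)$$

near $u=0$, and hence on $\mathbb C^n$. On each complex line through the origin, the exponential is a rational function without zeros or poles, so it is constant and equal to one. Therefore $Q_\theta=Q_{\theta'}$ and $D_\theta=D_{\theta'}$.

It follows that $K$ and $J\theta=Rf$ are basic, and so is

$$\tau_i=\partial_{u_i}\log D_\theta(0)=\operatorname{tr}\big[(I+J^\top J)^{-1}H_i\big].$$

Since $(I+J^\top J)^{-1}=I-J^\top(I+K)^{-1}J$, we have

$$\Delta f_i=\tau_i+\sum_{j,k}\big[(I+K)^{-1}\big]_{jk}\,\nabla f_j^\top H_i\nabla f_k .$$

Differentiating the entries of $K$ gives

$$2\nabla f_j^\top H_i\nabla f_k=\Gamma(f_j,K_{ik})+\Gamma(f_k,K_{ij})-\Gamma(f_i,K_{jk}).$$

The right side is basic by the first part of Lemma 2. So $\Delta f_i$ is basic.

**(b) implies (c).** Let $A$ be the algebra of basic polynomials. By Lemma 2 it is closed under $\Delta$ and $R$. Closure under $R$ implies that it contains the homogeneous components of its elements. By Lemma 3, $A$ is the image of all polynomials under $P$, so it is dense among the basic functions in $L^2(\gamma)$. Thus $A$ and $f$ generate the same $\sigma$-algebra, up to null sets.

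It remains to show that $A$ is finitely generated. Consider the ideal of $\mathbb R[\theta]$ generated by the homogeneous elements of $A$ of positive degree. By Hilbert's basis theorem, finitely many of these elements, say $\rho_1,\dots,\rho_k$, generate it. A homogeneous $g\in A$ of positive degree can be written as $\sum_jh_j\rho_j$, with $\deg h_j<\deg g$. Applying $P$ gives $g=\sum_j(Ph_j)\rho_j$, where each $Ph_j\in A$ has degree less than $\deg g$. Induction on the degree gives $A=\mathbb R[\rho]$.

**(c) implies (b).** Regarded as a model, $\rho$ satisfies (b), by (2) and homogeneity. It has the same basic functions as $f$. Apply Lemma 2 to the model $\rho$, with $g=f_i$ and $g=f_if_j$, and use (2).

**(b) implies (d).** Fix $z$ and put $U=\frac12|f-z|^2$. For $0<\varepsilon\le1$, draw $\tilde\theta\sim\gamma$, and then draw $\theta_\varepsilon$ with density proportional to $e^{-\Phi/\varepsilon}$. Let

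$$Z(\tilde\theta)=\mathrm E\,e^{-U(\tilde\theta+\sqrt\varepsilon\,\eta)/\varepsilon}>0 .$$

Integrating out $\tilde\theta$ shows that the Lebesgue density of $\theta_\varepsilon$ is

$$\mathcal N\big(\theta;0,(1+\varepsilon)I\big)\;e^{-U(\theta)/\varepsilon}\;\mathrm E\Big[Z\Big(\frac{\theta}{1+\varepsilon}+\sqrt{\frac{\varepsilon}{1+\varepsilon}}\;\eta\Big)^{-1}\Big].$$

By Lemma 3, $Z$ is basic, and then so is the last factor. After one more dilation, $\bar\theta_\varepsilon=\theta_\varepsilon/\sqrt{1+\varepsilon}$ has a basic density with respect to $\gamma$. Hence, for every nonnegative polynomial $h$,

$$\mathrm E\,h(\bar\theta_\varepsilon)=\mathrm E\,(Ph)(\bar\theta_\varepsilon).\tag{7}$$

We now let $\varepsilon\to0$. Every minimizer of $\Phi$ is a subgradient of the finite convex function

$$\tilde\theta\mapsto\max_\theta\big\{\theta^\top\tilde\theta-\tfrac12|\theta|^2-U(\theta)\big\}.$$

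So the minimizer $\hat\theta$ is unique for almost every $\tilde\theta$. By Laplace's principle, $\bar\theta_\varepsilon\to\hat\theta$ in distribution.

To control moments, put $M=\frac12(|\tilde\theta|+1)^2+\max_{|\theta|\le1}U$, so that $\Phi\le M$ on the unit ball $B_1$. Where $|\theta-\tilde\theta|^2\ge4M$, the conditional density of $\theta_\varepsilon$ is at most $e^{-|\theta-\tilde\theta|^2/4}/\operatorname{vol}(B_1)$. Each moment of $\bar\theta_\varepsilon$ is therefore bounded uniformly in $\varepsilon$. Since $Ph$ is a polynomial, we can pass to the limit in (7). With $r=r(\cdot,z)$, this gives

$$\int h\,r\,d\gamma=\int(Ph)\,r\,d\gamma=\int h\,(Pr)\,d\gamma .$$

Every polynomial is a difference of nonnegative polynomials, so $r\gamma$ and $(Pr)\gamma$ have the same moments. The inequality $\Phi(\hat\theta)\le\Phi(0)$ gives $|\hat\theta|\le2|\tilde\theta|+|f(0)-z|$. Thus $r\gamma$ has Gaussian tails and is determined by its moments. We conclude that $r=Pr$ for every $z$. By (5) and Fubini's theorem, $w_y$ is basic.

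Finally, (d) trivially implies (a). Under (d), $dp_y/dq_y$ is proportional to $e^{-|f-y|^2/2}/w_y$, which is well defined by (5) and is basic. ∎

## Appendix B. Results for neural networks

For an input $x$, write the preactivations as

$$a^1_j=W^1_jx+b^1_j,\qquad a^{l+1}_k=\sum_jW^{l+1}_{kj}\phi(a^l_j)+b^{l+1}_k,\qquad f(x;\theta)=a^{L+1}_1 .$$

### B.1 Proof of Theorem 2(i)

Suppose that the network is Laplacian. Let $\mathcal C$ be the algebra of analytic functions on $\mathbb R^m$ whose gradient lies in the row space of $J$ throughout $\Omega$. Equivalently, these functions depend only on $v$ in each chart of Appendix A.2. The algebra contains all analytic basic functions, and it has three further properties.

1. *Membership can be checked on any nonempty open subset of $\Omega$*, since it amounts to the vanishing of analytic minors. In particular, an analytic function belongs to $\mathcal C$ if it is a pointwise limit of members of $\mathcal C$ on some nonempty open set.
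2. *$\mathcal C$ is closed under $\Delta$ and $\Gamma$.* This follows from (6) and (2), because $K$ and $\Delta f$ depend only on $v$.
3. *$\mathcal C$ is closed under dilation.* Near a generic point, $g(\lambda\theta)$ is an analytic function of $f(\lambda\theta)$, which is basic by Lemma 3.

Fix a training input $x$. We claim that, for $l\ge1$,

$$a^{l+1}_k\in\mathcal C\quad\Longrightarrow\quad W^{l+1}_{kj}\in\mathcal C\ \text{ for every }j.\tag{8}$$

*Sigmoidal activations.* Let $c_\pm$ be the limits of $\phi$, and choose a sign $s_j$ for each unit of layer $l$. Consider the nonempty open set where $s_jb^l_j>|W^1_jx|$ for all $j$ if $l=1$, or $s_jb^l_j>\|\phi\|_\infty\|W^l_j\|_1$ for all $j$ if $l>1$. On this set, as $\lambda\to\infty$,

$$\lambda^{-1}a^{l+1}_k(\lambda\theta)\longrightarrow\sum_jc_{s_j}W^{l+1}_{kj}+b^{l+1}_k .$$

By properties 1 and 3, each of these linear forms belongs to $\mathcal C$. Subtracting two whose signs differ only at $j$ proves (8).

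*ReLU-like activations.* Define $\zeta^1_j=a^1_j$ and $\zeta^{p+1}_k=\sum_jW^{p+1}_{kj}\max(\zeta^p_j,0)$. Choose one unit $j_p$ in each layer $p\le l$, with $j_l=j$. Consider the open set where $\zeta^p_{j_p}>0$ and all other $\zeta^p_i<0$, for $p\le l$. It is nonempty, as one sees by choosing the first-layer biases and then the signs of the weights leaving each $j_p$.

On this set, induction on $p$ gives $\lambda^{-p}a^p_i(\lambda\theta)\to\zeta^p_i$ for $p\le l+1$. Hence $\mathcal C$ contains the polynomial

$$W^{l+1}_{kj_l}\,W^l_{j_lj_{l-1}}\cdots W^2_{j_2j_1}\,a^1_{j_1}.$$

Up to a nonzero constant, this is a product $t_1\cdots t_{l+1}$ of orthonormal linear coordinates, one of which is $W^{l+1}_{kj}$. Writing $e_s$ for the elementary symmetric polynomials, we have

$$\Delta^s\big(t_1^2\cdots t_{l+1}^2\big)=2^ss!\;e_{l+1-s}\big(t_1^2,\dots,t_{l+1}^2\big),\qquad 0\le s\le l .$$

These $l+1$ functions belong to $\mathcal C$ by property 2. Their Jacobian with respect to $t$ is invertible wherever the $t_p^2$ are distinct and nonzero. By property 1, every $t_p$ belongs to $\mathcal C$, which proves (8).

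*Descending through the layers.* If $a^{l+1}_k\in\mathcal C$, then (8) and property 2 give

$$\phi(a^l_j)=\Gamma\big(W^{l+1}_{kj},a^{l+1}_k\big)\in\mathcal C .$$

The set where $\phi'(a^l_j)\neq0$ is open and nonempty, so $a^l_j\in\mathcal C$. By subtraction, $b^{l+1}_k\in\mathcal C$ as well.

Starting from $f(x;\cdot)\in\mathcal C$, we find that $\mathcal C$ contains every parameter beyond the first layer, and every first-layer preactivation at every training input. The gradients of these linear functions span a space of dimension $m_{\rm eff}$. Therefore $n\ge\operatorname{rank}J\ge m_{\rm eff}$ on $\Omega$. ∎

### B.2 Proof of Theorem 2(ii)

Let $G$ be the finite group generated by permutations of the units within each hidden layer and by sign changes of hidden units. It acts orthogonally on $\theta$ and preserves the function computed by a tanh network. We use Fefferman's theorem [16] in the following form: there is a set of parameters of full measure, any two elements of which compute the same function only if they lie in the same $G$-orbit.

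We first show, by a dimension count in the style of [17], that $m+1$ generic inputs identify the function. Fix $\theta$, and let $O$ be the open set of parameters that compute a different function. Suppose that the elements of $O$ agreeing with $\theta$ at $k\le m$ inputs are covered by countably many connected analytic submanifolds of $O$, of dimension $m-k$. This is true for $k=0$.

Pick one point on each submanifold. For almost every $x$, the analytic function $f(x;\cdot)-f(x;\theta)$ is nonzero at all of these points. Its zero set in each submanifold is then covered by countably many connected analytic hypersurfaces, and it is empty if $k=m$. So for almost every choice of $m+1$ inputs, no element of $O$ agrees with $\theta$ at all of them.

The exceptional set of $(\theta,x_1,\dots,x_{m+1})$ is a projection of a locally closed set, so it is Borel. By Fubini's theorem, for almost every choice of inputs, the two members of a twin pair almost surely compute the same function. They therefore lie in the same $G$-orbit, and every $G$-invariant function is basic.

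The functions in (b) are $G$-invariant, so the network is Laplacian. Gradient flow is $G$-equivariant, so its density $w_y$ can be taken to be $G$-invariant, and is also basic. ∎

**A note on predictions.** For any $n$, the gradient-flow density $w_y$ of a tanh network is $G$-invariant. By Fefferman's theorem it is almost everywhere a function of the predictions at a countable dense set of inputs. Let $\mathcal F_k$ be generated by the fitted values and the first $k$ of these predictions. Then $\mathrm E_\gamma[w_y\mid\mathcal F_k]\to w_y$ in $L^1(\gamma)$. If $w_y$ is not basic, one of these conditional expectations is not basic. The ensemble then has the wrong law at those $k$ test inputs, given the fitted values.

### B.3 Proof of Proposition 3

Select a unit of the last hidden layer, and let $g$ be its preactivation at $x_1$. Choose all parameters other than its bias generically, and set the bias so that $g=0$. Call this point $\theta_0$. The outgoing weight of the unit is nonzero. At each training input, every hidden preactivation is either nonzero at $\theta_0$ or locally identical to $g$. Near $\theta_0$ we therefore have

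$$f=F+c\,\max(g,0),$$

with $F$, $c$ and $g$ polynomial, $c_0=c(\theta_0)\ne0$ and $\nu=\nabla g(\theta_0)\ne0$. The Jacobians at $\theta_0$ of the two smooth pieces satisfy $J_+=J_-+c_0\nu^\top$.

Take $\tilde\theta=\theta_0+\delta p$ and $z=f(\theta_0)+\delta s$, with $(p,s)$ bounded. By (4), $\hat\theta=\theta_0+O(\delta)$. If $\pm g(\hat\theta)>0$, stationarity gives, uniformly in $(p,s)$,

$$g(\hat\theta)=\delta\,\nu^\top\big(I+J_\pm^\top J_\pm\big)^{-1}\big(p+J_\pm^\top s\big)+O(\delta^2).$$

For $s=-c_0$ and $p=J_-^\top c_0+\frac12|c_0|^2\nu$, we have $p+J_\pm^\top s=\mp\frac12|c_0|^2\nu$. The leading term then has the sign opposite to the one assumed, and this remains true on a neighborhood of $(p,s)$.

For small fixed $\delta>0$, it follows that $g(\hat\theta)=0$ on a nonempty open set of $(\tilde\theta,z)$. That set has positive probability for every $y$, while $\{g=0\}$ is Lebesgue-null. ∎
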